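# Optimal observation time for community recovery in stochastic block Ornstein–Uhlenbeck processes: heavy tails help

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a $d$-dimensional stochastic block Ornstein–Uhlenbeck process must be observed before its latent groups can be recovered. For dense graphs the answer depends on the Lévy measure $F$ only through
$$h_d=\frac1d+\int\min\Big(\frac{\|x\|^2}{d^2},1\Big)F(dx).$$
Under a symmetry condition and a marginal moment of order $1+\epsilon$, consistent recovery over a span $T$ is possible if and only if $Th_d\to\infty$. For $Th_d\le d^\epsilon$, the optimal misclassification proportion decays exponentially in $Th_d$. The lower bound holds for a continuous record, and a polynomial-time algorithm matches it from observations at a fixed mesh. The critical span is of order $d$ for finite-variance noise, but only of order $d^{\alpha-1}$ for independent jumps with tail index $\alpha\in(1,2)$. For such jumps on sparse planted partition graphs with degrees of order $n$, where $d^{1/\alpha+\epsilon}\le n\ll d$, the critical span falls further to $n^{\alpha-1}\log^{\alpha/2}(d/n)$. At this scale we find the exact limit of the optimal risk, which is the error of an explicit Poisson test.

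## 1 Introduction

The components of a large dynamical system often fall into groups, while the network through which they interact is hidden. The groups must then be inferred from the trajectories. The basic practical question is how long the system has to be watched.

Norlyk and Veraart (2026) introduced a continuous-time model for this problem, the stochastic block Ornstein–Uhlenbeck (SBOU) process
$$dY_t=-QY_{t-}\,dt+dL_t .$$
Here $L$ is a $d$-dimensional Lévy process and $Q$ is built from an unobserved stochastic block model. They prove that spectral clustering of a jump-filtered drift estimator is consistent. Their conditions include four moments and a mesh that shrinks faster than exponentially in $d$. For Brownian noise they indicate that a span $T\gg d^4\log d$ suffices. They expect these conditions to be conservative, and give no lower bound.

More is known for related discrete-time models with light tails. For Gaussian stochastic block autoregressions of the type studied by Guðmundsson and Brownlees (2021), Martin et al. (2026) obtain consistency when $T\gg d$ up to logarithms, and exact recovery when $T\gtrsim d^2\log^2d$. For binary chains on a dense random graph, Chevallier and Ost (2024) show that the order $d$ is optimal up to logarithms. In high-dimensional drift estimation, jumps are treated as an obstacle, and the available guarantees deteriorate as the tails get heavier (Dexheimer and Strauch, 2024; Dexheimer and Jeszka, 2026).

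This paper shows that the barrier $T\approx d$ is specific to finite variance, and finds what replaces it. The mechanism is simple. A jump of norm $d$ moves the group averages by an amount of order one. It therefore changes the drift of every node by an amount of order one, and tests all the labels at once. Heavy-tailed noise produces such jumps long before time $d$.

We make three contributions. First, for dense graphs we give a necessary and sufficient condition for consistent recovery, in terms of one functional of the Lévy measure. The jumps may have infinite variance and may be dependent across coordinates. Second, we identify the optimal error exponent up to a constant factor, and attain it in polynomial time at a mesh that does not shrink. Under heavy tails the algorithm needs far fewer observations than there are nodes. Third, for power-law jumps on sparse graphs we compute the exact asymptotic risk. There, sparsity makes recovery faster, and edge weights of mean zero are allowed. To our knowledge, these are the first optimality results for community recovery from infinite-variance dynamics.

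Several ingredients have precedents. In fixed dimension, heavy tails are known to accelerate the estimation of autoregressive and drift parameters (Hannan and Kanter, 1977; Davis et al., 1992; Gushchin et al., 2020). Our functional is, up to constants, the concentration function of Pruitt (1981) at radius $d$. Exponential error rates, the reduction to testing one label, and spectral initialisation followed by refinement come from the theory of observed graphs (Zhang and Zhou, 2016; Gao et al., 2017). So do row normalisation (Qin and Rohe, 2013) and Poisson degree-profile tests (Abbe and Sandon, 2015). Our treatment of undetectable responses is a sparse mixture calculation in the spirit of Ingster (1997) and Donoho and Jin (2004).

Section 2 sets up the model. Sections 3 and 4 treat dense and sparse graphs, and Section 5 concludes. The proofs are in the supplementary material.

## 2 The model, notations and key definitions

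### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $M_{i\bullet}$ for the $i$th row of $M$. The standard basis vectors are $e_i$, and $u_-=\max(-u,0)$. An event holds with high probability (w.h.p.) if its probability tends to one as $d\to\infty$.

Positive constants $c,C$ depend only on the quantities declared fixed below. Inequalities are asserted for all sufficiently large $d$.

### 2.2 The process and the risk

**Definition 2.1 (SBOU process).** Fix $k\ge2$, a matrix $B=(b_{gl})\in[0,1]^{k\times k}$, constants $\psi_1>\psi_2>0$, and a bounded random variable $\omega$ that is almost surely nonzero. Put $\mu=\mathbb E\omega$ and $\bar\mu=\mathbb E|\omega|$. Let $\theta_1,\dots,\theta_d\in(0,1]$.

The labels $s(1),\dots,s(d)$ are independent and uniform on $\{1,\dots,k\}$. Given the labels, each edge $i\to j$ with $i\ne j$ is present independently with probability $\theta_i\theta_jb_{s(i)s(j)}$. Its weight $A_{ij}$ is an independent copy of $\omega$, and all other entries of $A$ are zero. Let $D$ be diagonal with $D_{ii}=\sum_j(|A_{ij}|+|A_{ji}|)$, and set
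$$\Psi=\psi_2D^{-1/2}A^\top D^{-1/2},\qquad Q=\psi_1I+\Psi,$$
with the convention $0^{-1/2}=0$. For a two-sided Lévy process $L$ independent of the labels and the graph, the SBOU process is
$$Y_t=\int_{-\infty}^te^{-(t-u)Q}\,dL_u .$$

The Cauchy–Schwarz inequality gives $\|\Psi\|\le\psi_2$. Hence, with $\gamma=\psi_1-\psi_2$,
$$e^{-2\psi_1t}\|y\|\le\|e^{-tQ}y\|\le e^{-\gamma t}\|y\|,\qquad t\ge0,\tag{2.1}$$
and the same holds for $Q^\top$.

**Assumption 2.1.** We have $L=\Sigma^{1/2}W+J$, where $W$ is a standard Brownian motion and $J$ is an independent symmetric pure-jump Lévy process with Lévy measure $F$. For fixed $C_0\ge1$ and $\epsilon\in(0,1/2]$:

1. $C_0^{-1}I\preceq\Sigma\preceq C_0I$;
2. $F$ is invariant under permutations and sign changes of the coordinates;
3. $\int\min(x_1^2,|x_1|^{1+\epsilon})\,F(dx)\le C_0$.

**Remark 2.1.** Both $\Sigma$ and $F$ may depend on $d$. The second condition says that the jumps favour no node and no direction. It covers independent, identically distributed symmetric coordinates. It also covers common shocks, such as the compound Poisson noise simulated by Norlyk and Veraart.

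We denote the jump of $J$ at time $u$ by $x_u$, and define
$$h(r)=\frac d{r^2}+\int\min\Big(\frac{\|x\|^2}{r^2},1\Big)F(dx),\qquad h_d=h(d).$$
Since $\min(\cdot,1)$ is subadditive, Assumption 2.1 gives
$$h(r)\le Cd\,r^{-1-\epsilon}\quad(r\ge1),\qquad d^{-1}\le h_d\le Cd^{-\epsilon}.\tag{2.2}$$

**Definition 2.2 (Risk).** For an estimator $\hat s$, let
$$\operatorname{err}(\hat s)=\min_\pi\frac1d\,\#\{i:\pi(\hat s(i))\ne s(i)\},$$
where $\pi$ ranges over permutations of the labels. Let $\mathcal R_d(T,\Delta)$ be the infimum of $\mathbb E\operatorname{err}(\hat s)$ over estimators based on $Y_0,Y_\Delta,Y_{2\Delta},\dots$ up to time $T$. The value $\Delta=0$ stands for the continuous record. Recovery is consistent if this risk tends to zero.

Both of our algorithms turn pairwise decisions into a partition in the following way.

**Definition 2.3 (Pivot partition).** Given a reflexive symmetric relation on a finite set, scan the items in uniformly random order. Declare an item a pivot if it is related to no earlier pivot, and stop at $k$ pivots. Assign each item to the first pivot to which it is related, or arbitrarily if there is none.

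## 3 Dense graphs: Methodology and optimal observation time

**Assumption 3.1.** We have $\min_i\theta_i\ge\theta_*$ for a fixed $\theta_*>0$. The matrix $B$ is invertible, and $\mu\ne0$.

Invertibility is weaker than the condition $B+B^\top\succ0$ of Norlyk and Veraart. It allows disassortative and directional block structures.

### 3.1 Methodology

The algorithm uses the response to large jumps as signal. It rescales the data so that no single jump dominates, and it clips the increments so that a node's own jumps do not hide its response. Put
$$m=\lceil\log^2d\rceil,\qquad N=m\big\lceil(m\Delta^5h_d)^{-1}\big\rceil,\qquad\lambda=dNh_d,\qquad\rho=e^{-\psi_1\Delta}.$$
Let $\phi$ clip each coordinate to $[-1/\Delta,1/\Delta]$. Let $\mathsf w(r)$ be the largest of $1,\frac12,\frac14,\dots$ with $r\,\mathsf w(r)\le d$.

A *window* consists of consecutive observations $X_0,\dots,X_N$. We split its $N$ steps into *segments* of $m$ steps. For the step from $t$ to $t+1$, set $\hat w_t=\mathsf w(\max_{t'}\|X_{t'}\|)$, where $t'$ runs over the $m+1$ observations of its segment. The statistics of the window are
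$$S=\sum_{t<N}\hat w_t^2X_tX_t^\top,\qquad\Gamma=\sum_{t<N}\phi\big(\hat w_t(X_{t+1}-\rho X_t)\big)\,\hat w_tX_t^\top.\tag{3.1}$$

**Algorithm 1.** *Input:* the observations, $k$, $\psi_1$ and $h_d$.

1. Cut $[0,T]$ into $\lfloor T/(4N\Delta)\rfloor$ rounds. Each round consists of a window, a gap, a second window and a second gap, all of $N$ steps.
2. From the first window of each round, compute
$$\widehat M=\Delta^{-1}\lambda^{-1/2}\,\Gamma(\lambda I+S)^{-1/2}.$$
Let $V\in\mathbb R^{d\times k}$ contain its $k$ leading left singular vectors.
3. From the second window, compute $\Gamma V$ and normalise its rows. Link $i$ and $j$ if their normalised rows are within distance $\Delta^{1/16}$.
4. Relate $i$ and $j$ if they are linked in a majority of the rounds.

*Output:* the pivot partition.

The tuning is chosen to keep the proof short and is not optimised.

### 3.2 Theory

**Theorem 3.1.** *Grant Assumptions 2.1 and 3.1. There are constants $c,C,\Delta_0>0$ such that, for all large $d$, all $0<\Delta\le\Delta_0$ and all $T$ with $Th_d\le d^\epsilon$,*
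$$c\,e^{-CTh_d}\le\mathcal R_d(T,0)\le\mathcal R_d(T,\Delta)\le C\,e^{-cTh_d}.$$
*Algorithm 1 attains the upper bound once the grid is thinned to a mesh in $[\Delta_0/2,\Delta_0]$. Consequently, for any sequences $T=T(d)$ and $\Delta=\Delta(d)\in[0,\Delta_0]$,*
$$\mathcal R_d(T,\Delta)\to0\quad\Longleftrightarrow\quad Th_d\to\infty .$$

*Proof.* See Appendix B. ∎

**Remark 3.1.** The critical span is $1/h_d$. Direct integration gives the following orders, where $1<\alpha<2$.

| Jumps | Critical span |
|---|---|
| None, or uniformly bounded coordinate variances | $d$ |
| Independent coordinates with tail $r^{-2}$ | $d/\log d$ |
| Common shocks at unit rate, each a standard Gaussian vector times a scale with tail $r^{-\alpha}$ | $d^{\alpha/2}$ |
| Independent coordinates with tail $r^{-\alpha}$ | $d^{\alpha-1}$ |

The last two rows have the same marginal tail index. The dependence between jumps therefore changes the answer by a power of $d$.

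**Remark 3.2.** Let $[L]_T$ be the quadratic variation matrix. The exponential formula for Poisson processes gives $-\log\mathbb E\exp(-\operatorname{tr}[L]_T/d^2)\asymp Th_d$. Thus the groups can be recovered exactly when $\operatorname{tr}[L]_T/d^2\to\infty$ in probability. Infill does not change this condition.

**Remark 3.3.** The upper bound holds conditionally on every labelling whose groups have at least $d/(2k)$ nodes. The theorem therefore also describes the minimax risk over these labellings.

**Corollary 3.1.** *In the setting of Theorem 3.1, all labels are recovered w.h.p. if $Th_d\ge C\log d$. Moreover, count in each round the singular values of $\widehat M$ above $\Delta^{1/8}$. The most frequent count equals $k$ with probability at least $1-Ce^{-cTh_d}$.*

*Proof.* See Appendix B.5. ∎

## 4 Sparse graphs: Methodology and exact risk

In a sparse graph each edge is stronger, so a smaller jump suffices to make its out-neighbours react visibly.

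**Assumption 4.1.** Fix $\alpha\in(1,2)$, $\epsilon>0$ and $0<b_0<b_1\le1$.

1. The matrix $B$ has diagonal entries $b_1$ and off-diagonal entries $b_0$.
2. All $\theta_i$ equal $\sqrt p$, where $p\to0$ and $n:=pd\ge d^{1/\alpha+\epsilon}$.
3. We have $L=W+J$. The coordinates of $J$ are independent symmetric pure-jump Lévy processes with a fixed Lévy measure $\nu$, and $\nu(\{|x|>r\})\sim c_\nu r^{-\alpha}$ as $r\to\infty$, with $c_\nu>0$.

The mean weight $\mu$ may be zero. Each jump now affects one node $j_u$, and we regard $x_u$ as a real number. Define
$$\ell=\log\frac1p,\qquad n'=\frac{2\bar\mu\,(b_1+(k-1)b_0)}{k\psi_2}\,n,\qquad r_d=2n'\sqrt{\psi_1\ell},$$
$$\tau_d=\frac{c_\nu\,\mathbb E|\omega|^\alpha}{k}\;nT\,r_d^{-\alpha}.$$

### 4.1 Methodology

A continuous record determines $J$. Put $\kappa=\ell^{-2/(2-\alpha)}$, and call a jump in $[0,T]$ *large* if $|x_u|>\kappa n$. With $m=\lceil\log^2d\rceil$, let $\mathcal B$ be the set of times $u\le T-m$ of large jumps such that no other large jump occurs within time $m$ or at the same node.

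For $u\in\mathcal B$, let $\varphi_u$ be the function $t\mapsto e^{-\psi_1(t-u)}1\{u<t\le u+m\}$, normalised in $L^2$. These functions are orthonormal. Put $\pi_u=\mathbb P(|x_u\omega|>r_d\mid x_u)$.

**Algorithm 2.** *Input:* the continuous record, the model parameters, $\delta\in(0,1)$ and a slowly diverging sequence $\beta_d$.

1. For $u\in\mathcal B_\delta:=\{u\in\mathcal B:\pi_u\ge\delta\}$ and each node $i$, compute
$$Z_{ui}=-\int\varphi_u(t)\,\big(dY^{(i)}_t-dJ^{(i)}_t+\psi_1Y_t^{(i)}dt\big),\qquad\hat I_{ui}=1\{|Z_{ui}|>\sqrt{2\ell}+1\}.$$
2. For $u\ne v$, let $C_{uv}$ count the nodes $i$ with $\hat I_{ui}=\hat I_{vi}=1$ and $\sum_{u'}\hat I_{u'i}\le\beta_d$.
3. Relate $u$ and $v$ if $kC_{uv}/(dp^2\pi_u\pi_v)$ exceeds $\frac12\big((B^2)_{11}+(B^2)_{12}\big)$. Form the pivot partition of $\mathcal B_\delta$.

*Output:* assign node $i$ to the class containing the most $u$ with $\hat I_{ui}=1$, breaking ties uniformly.

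### 4.2 Theory

Let $N_1\sim\operatorname{Poi}(\tau b_1)$ and $N_2,\dots,N_k\sim\operatorname{Poi}(\tau b_0)$ be independent. Let $\mathcal P(\tau)$ be the probability that an index chosen uniformly among the maximisers of $g\mapsto N_g$ differs from $1$. This function is continuous, with $\mathcal P(0)=1-1/k$ and $\mathcal P(\infty)=0$.

**Theorem 4.1.** *Grant Assumption 4.1, and suppose that $\tau_d\to\tau\in[0,\infty]$. Then*
$$\mathcal R_d(T,0)\longrightarrow\mathcal P(\tau).$$
*For $0<\tau<\infty$, Algorithm 2 attains this limit as $d\to\infty$ and then $\delta\downarrow0$.*

*Proof.* See Appendix C. ∎

**Remark 4.1.** Consistent recovery is possible if and only if
$$T\gg n^{\alpha-1}\log^{\alpha/2}(d/n).$$
The right side is $o(d^{\alpha-1})$, so these sparse networks are clustered faster than dense ones. At the critical scale the optimal procedure detects only a bounded number of edges into a typical node, although that node has polynomially many.

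**Remark 4.2.** We have $\mathcal P(\tau)<1-1/k$ for every $\tau>0$. There is thus no positive threshold in $\tau$ below which all methods reduce to guessing.

## 5 Conclusion

The time needed to recover the groups of a dense SBOU process is the time its noise needs to accumulate quadratic variation of order $d^2$. For power-law jumps on the sparse graphs of Section 4, the problem reduces to counting the visible responses of each node to large jumps. In both settings, heavy tails shorten the required span.

Several questions remain open. Theorem 3.1 does not identify the constant in the exponent, and its fixed mesh must be small enough. Both algorithms use some model parameters. Finally, Norlyk and Veraart allow any degree growing faster than $\log d$, whereas Theorem 4.1 requires $n\ge d^{1/\alpha+\epsilon}$. Below this range the responses to large jumps overlap in time, and we do not know the optimal span.

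## References

Abbasi-Yadkori, Y., D. Pál and C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS* 24.

Abbe, E. and C. Sandon (2015). Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *FOCS*.

Chevallier, J. and G. Ost (2024). Community detection for binary graphical models in high dimension. arXiv:2411.15627.

Davis, R. A., K. Knight and J. Liu (1992). M-estimation for autoregressions with infinite variance. *Stochastic Process. Appl.* 40.

Dexheimer, N. and N. Jeszka (2026). Sparse estimation for high-dimensional Lévy-driven Ornstein–Uhlenbeck processes from discrete observations. arXiv:2603.06176.

Dexheimer, N. and C. Strauch (2024). On Lasso and Slope drift estimators for Lévy-driven Ornstein–Uhlenbeck processes. *Bernoulli* 30.

Donoho, D. and J. Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32.

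Gao, C., Z. Ma, A. Y. Zhang and H. H. Zhou (2017). Achieving optimal misclassification proportion in stochastic block models. *J. Mach. Learn. Res.* 18.

Guðmundsson, G. S. and C. Brownlees (2021). Detecting groups in large vector autoregressions. *J. Econometrics* 225.

Gushchin, A., I. Pavlyukevich and M. Ritsch (2020). Drift estimation for a Lévy-driven Ornstein–Uhlenbeck process with heavy tails. *Stat. Inference Stoch. Process.* 23.

Hannan, E. J. and M. Kanter (1977). Autoregressive processes with infinite variance. *J. Appl. Probab.* 14.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6.

Martin, B., J. Agterberg, M. Cucuringu, A. Luati and F. Sanna Passino (2026). Spectral clustering of network time series via the sample covariance matrix. arXiv:2608.02922.

Norlyk, A. and A. E. D. Veraart (2026). Consistent community recovery in stochastic block Ornstein–Uhlenbeck processes. arXiv:2608.04700.

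Pruitt, W. E. (1981). The growth of random walks and Lévy processes. *Ann. Probab.* 9.

Qin, T. and K. Rohe (2013). Regularized spectral clustering under the degree-corrected stochastic blockmodel. *NeurIPS* 26.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT* 12.

Zhang, A. Y. and H. H. Zhou (2016). Minimax rates of community detection in stochastic block models. *Ann. Statist.* 44.

# Supplementary material

## A Helpful lemmas

We use the following published results.

- **(F1)** For probability measures $P,P'$ and any event $\mathcal A$, we have $P(\mathcal A)+P'(\mathcal A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Tsybakov, 2009, Lemma 2.6).
- **(F2)** A $d\times d$ matrix with independent, centred, uniformly bounded entries has norm at most $C\sqrt d$ with probability at least $1-2e^{-d}$ (Vershynin, 2018, Theorem 4.4.5).
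- **(F3)** Let $y_t$ be predictable vectors, and let $z_t$ be real martingale differences that are conditionally sub-Gaussian with variance proxy $\varsigma^2$. Put $S=\sum y_ty_t^\top$ and fix $\lambda>0$. With probability at least $1-\delta$,
$$\Big\|(\lambda I+S)^{-1/2}\sum z_ty_t\Big\|^2\le\varsigma^2\big(\log\det(I+S/\lambda)+2\log(1/\delta)\big)$$
(Abbasi-Yadkori et al., 2011, Theorem 1).
- **(F4)** Let $M_0$ have rank $k$, $k$th singular value at least $c$, and an orthonormal basis $\mathcal X$ of its column space. The $k$ leading left singular vectors $V$ of $M_0+M_1$ satisfy $\|V-\mathcal XO\|\le C\|M_1\|$ for some orthogonal $O$ (Wedin, 1972).

Let $\mathcal N$ be the $\sigma$-field generated by the times and norms of the jumps. Given $\mathcal N$, the jumps are independent, and their laws are invariant under permutations and sign changes. For a fixed graph, it follows that
$$\mathbb E[Y_tY_t^\top\mid\mathcal N]=\int_0^\infty e^{-uQ}\Sigma e^{-uQ^\top}du+\frac1d\sum_{u\le t}\|x_u\|^2e^{-(t-u)Q}e^{-(t-u)Q^\top}.\tag{A.1}$$

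**Lemma A.1.** *Suppose each of $k$ groups contains at least a fraction $c$ of a sufficiently large set. If a relation disagrees with group membership on a fraction $\delta$ of the pairs, then its pivot partition has expected misclassification proportion at most $C\delta$.*

*Proof.* Let $a^*$ be the first position in the random order by which all groups have appeared. Given the items at positions $a<a'$, the event $a^*\ge a'$ has probability at most $k(1-c/2)^{a'-2}$. Summing over $a<a'$ shows that the relation errs among the first $a^*$ items with probability at most $C\delta$. If it does not, the pivots are the first representatives of the groups. The same summation bounds by $C\delta$ the probability of an error between a uniformly chosen item and one of the first $a^*$ items. ∎

**Lemma A.2.** *Let $Q,Q'$ be within operator distance $\psi_2$ of $\psi_1I$, and put $K=Q-Q'$. Condition on $J$, write $Y_t^J=\int_{-\infty}^te^{-(t-u)Q}dJ_u$, and let $f\in L^2([0,T];\mathbb R^d)$.*

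*Let $P$ be the conditional law on $[0,T]$ of the stationary process with drift matrix $Q$. Let $P'$ be that of the process which starts at $\int_{-\infty}^0e^{uQ'}dL_u$ and solves $dY=-(Q'Y+f)\,dt+dL$. Then*
$$\mathrm{KL}(P\|P')\le C\Big((T+1)\|K\|_F^2+\int_{-\infty}^0e^{\gamma t}\|KY_t^J\|^2dt+\int_0^T\|KY_t^J-f_t\|^2dt\Big).\tag{A.2}$$

*Proof.* Both initial laws are Gaussian, with covariances between $cI$ and $CI$ by (2.1). Duhamel's formula gives $\|e^{-tQ}-e^{-tQ'}\|_F\le te^{-\gamma t}\|K\|_F$. The covariances therefore differ by at most $C\|K\|_F$ in Frobenius norm. The means differ by $-\int_{-\infty}^0e^{tQ'}KY_t^J\,dt$.

By the Gaussian entropy formula and Cauchy–Schwarz, the initial relative entropy is bounded by the first two terms of (A.2). By Girsanov's theorem, the path adds $\frac12\mathbb E_P\int_0^T\|\Sigma^{-1/2}(KY_t-f_t)\|^2dt$. Under $P$, the vector $Y_t$ has mean $Y_t^J$ and covariance at most $CI$, which gives the result. ∎

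## B Proofs: Dense graphs

### B.1 The lower bound

For each pair of nodes, an estimator answers "together" or "apart". The fraction of wrong answers is at most $2\operatorname{err}(\hat s)$. It suffices to show that each pair $i\ne j$ is answered wrongly with probability at least $ce^{-CTh_d}$.

Draw all labels except $s(i)$, and all edges not incident to $i$. Complete the graph twice, once with $s(i)=s(j)$ and once with $s(i)=s(j)+1$ modulo $k$. Call the drift matrices $Q$ and $Q'$. The probability of a wrong answer is at least
$$k^{-1}\,\mathbb E\big[\mathbb P_Q(\text{apart})+\mathbb P_{Q'}(\text{together})\big].$$

No row of $B$ vanishes. By Hoeffding's inequality, w.h.p. all degrees in both graphs lie in $[cd,Cd]$. The degrees of nodes other than $i$ differ between the graphs by at most $C$. Hence the entries of $K=Q-Q'$ are $O(d^{-1})$ in row and column $i$, and $O(d^{-2})$ elsewhere. This gives $\|K\|_F^2\le C/d$.

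Fix two such graphs. Lemma A.2 with $f=0$, together with (A.1), gives
$$\mathbb E[\mathrm{KL}\mid\mathcal N]\le C\Big(\frac{T+1}d+\frac1{d^2}\sum_{u\le T}e^{-\gamma u_-}\|x_u\|^2\Big).$$
Apply (F1) given $J$, then Jensen's inequality given $\mathcal N$, and then the exponential formula for Poisson processes. The result is
$$\mathbb P_Q(\text{apart})+\mathbb P_{Q'}(\text{together})\ge c\exp\Big(-CTh_d-C\int_0^\infty h(de^{\gamma u/2})\,du\Big).$$
The integral is bounded by (2.2). This proves the lower bound, for every $T$. ∎

### B.2 The graph

Let $Z$ be the membership matrix and $\Theta=\operatorname{diag}(\theta_i)$. Put $\mathcal A=\mu\Theta ZBZ^\top\Theta$, and let $\mathcal D$ be diagonal with
$$\mathcal D_{ii}=\bar\mu\sum_j\theta_i\theta_j\big(b_{s(i)s(j)}+b_{s(j)s(i)}\big).$$
Set $\bar\Psi=\psi_2\mathcal D^{-1/2}\mathcal A^\top\mathcal D^{-1/2}$ and $E=\Psi-\bar\Psi$. Again $\|\bar\Psi\|\le\psi_2$.

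Suppose all groups have at least $d/(2k)$ nodes. Normalise the columns of $\mathcal D^{-1/2}\Theta Z$ to obtain a matrix $\mathcal X$ with orthonormal columns. Then
$$\bar\Psi=\mathcal XM\mathcal X^\top,\qquad\mathcal X_{i\bullet}=\chi_ie_{s(i)}^\top,\qquad\chi_i\asymp d^{-1/2}.$$
By Assumption 3.1, the $k\times k$ matrix $M$ has singular values in $[c,C]$.

**Lemma B.1.** *Given such labels, with probability at least $1-Ce^{-c\sqrt d}$,*
$$\max_{i,j}\big(|\Psi_{ij}|+|E_{ij}|\big)\le\frac Cd,\qquad\|E\|\le\frac C{\sqrt d},\qquad\max_i\big(\|E_{i\bullet}\mathcal X\|+\|E_{i\bullet}\Sigma\mathcal X\|\big)\le Cd^{-3/4}.$$

*Proof.* Put $\delta_i=|D_{ii}-\mathcal D_{ii}|/d$. Hoeffding's inequality gives $\max_i\delta_i\le d^{-1/4}$ with the stated probability, and this implies the first bound. Applying (F2) to the centred versions of $A$ and $(|A_{ij}|)$ gives $\|A-\mathcal A\|\le C\sqrt d$ and $\sum_i\delta_i^2\le C$.

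Write $E=E'+E''$, where $E'=\psi_2\mathcal D^{-1/2}(A-\mathcal A)^\top\mathcal D^{-1/2}$. Then $|E''_{ij}|\le C(\delta_i+\delta_j)/d$. Hence $\|E'\|+\|E''\|_F\le Cd^{-1/2}$.

Finally, let $v$ be a column of $\mathcal X$ or $\Sigma\mathcal X$. Then $|E''_{i\bullet}v|\le Cd^{-5/4}\|v\|_1\le Cd^{-3/4}$. Hoeffding's inequality and a union bound give the same estimate for $|E'_{i\bullet}v|$. ∎

In Sections B.3 and B.4 we fix a graph satisfying Lemma B.1, and a mesh $\Delta\in[\Delta_0/2,\Delta_0]$ with $\Delta_0\le1/2$. **The constants $c,C$ in these two sections do not depend on $\Delta_0$.** The $o(\cdot)$ and $O(\cdot)$ terms refer to $d\to\infty$ with $\Delta_0$ fixed. Note that
$$\Delta^{-5}\le\lambda/d=Nh_d=(1+o(1))\Delta^{-5}.$$

### B.3 Replacing the weights

Consider the window $X_t=Y_{t\Delta}$, $0\le t\le N$. We show that the data-driven weights coincide w.h.p. with $\mathcal N$-measurable ones. This permits conditional moment calculations despite the heavy tails.

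Let $a_u\in[0,\Delta)$ be the time from $u$ to the next grid point. Put
$$w_t=\mathsf w\big(\max_ue^{-\psi_1a_u}\|x_u\|\big),$$
where $u$ ranges over the jumps in the segment of step $t$. From now on $S$ and $\Gamma$ denote (3.1) with $w_t$ in place of $\hat w_t$. Write $\tilde X_t=w_tX_t$ and $\bar S=\mathbb E[S\mid\mathcal N]$. Define
$$\sigma_t^2=d+\sum_{u\le t\Delta}e^{-\gamma(t\Delta-u)}\|x_u\|^2,\qquad q_t=d\Delta+\sum_{t\Delta<u\le(t+1)\Delta}\|x_u\|^2.$$
Define $\bar\sigma_t^2$ and $\bar q_t$ in the same way, with $\|x_u\|\wedge d$ in place of $\|x_u\|$. By (A.1) and Campbell's formula,
$$\mathbb E[X_tX_t^\top\mid\mathcal N]\preceq C\frac{\sigma_t^2}dI,\qquad\mathbb E\bar\sigma_t^2\le Cd^2h_d,\qquad\mathbb E\bar\sigma_t^4\le Cd^4h_d.\tag{B.1}$$

**Lemma B.2.** *W.h.p., $\hat w_t=w_t$ for all $t$. There is also an event $\Omega_0\in\mathcal N$, of probability at least $1-4\Delta^4-o(1)$, on which*
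$$w_t^2\sigma_t^2\le C\bar\sigma_t^2\ \text{ for all }t,\qquad\sum_t\bar\sigma_t^2\le Cd\lambda,\qquad\sum_tw_t^2q_t\le C\Delta d\lambda,$$
$$c\lambda I\preceq\bar S\preceq C\lambda I.$$

*Proof.* Put $\kappa_0=(\log d)^{-1/4}$, and call a jump *big* if its norm exceeds $\kappa_0d$. Big jumps have rate at most $h_d/\kappa_0^2$, and the window has length $O(1/h_d)$. First moment bounds and (2.2) show that the following hold w.h.p.

- The window contains at most $\log d$ big jumps, all of norm at most $d^3$.
- No segment contains two big jumps. The expected number of segments that do is $O(mh_d/\kappa_0^4)$.
- No big jump is within time $7\gamma^{-1}\log d$ of the end of its segment. The expected number that are is $O(\log d/(m\kappa_0^2))$.
- Big jumps before time zero satisfy $\sum e^{\gamma u/2}\|x_u\|\le1$. Indeed, w.h.p. there are none in $[-m,0]$, and $\int_{\|x\|>\kappa_0d}\|x\|F(dx)\le Cd$.

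Within any segment, big jumps that precede the segment then contribute at most $C$ to $\sigma_t^2$ and to $\|X_t\|$. A segment without a big jump has weight one. A segment with a big jump $x$ has a weight $w$ with $w\|x\|\asymp\|x\|\wedge d$. Hence $w_t^2\sigma_t^2\le C\bar\sigma_t^2$ and $w_t^2q_t\le C\bar q_t$.

*Upper bounds.* The sum $\mathcal E=\sum_t\bar q_t$ has mean $\Delta d\lambda$ and relative variance at most $1/(N\Delta h_d)\le\Delta^4$. With probability at least $1-4\Delta^4$, it therefore lies in $[\frac12,\frac32]\Delta d\lambda$. Also $\sum_t\bar\sigma_t^2\le C(\mathcal E+\bar\sigma_0^2)/\Delta$, and $\bar\sigma_0^2=o_{\mathbb P}(d^2)$. Together with (B.1), this gives all the upper bounds.

*Lower bound on $\bar S$.* By (A.1) and (2.1),
$$\mathbb E[X_tX_t^\top\mid\mathcal N]\succeq c\Big(1+\frac1d\sum_{t\Delta-1\le u\le t\Delta}\|x_u\|^2\Big)I.$$
Call a time exceptional if it lies in a segment with a big jump, or in the last two time units of a segment. These times form an $o(1)$ fraction of the window and are independent of the jumps that are not big. Apart from big jumps, they contribute $o_{\mathbb P}(d^2)$ to $\mathcal E$.

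Every big jump, and every jump at a non-exceptional time, appears in the last display for at least $1/(2\Delta)$ steps of its own segment. Thus $\bar S\succeq c(\mathcal E-o_{\mathbb P}(d^2))(\Delta d)^{-1}I\succeq c\lambda I$.

*Equality of the weights.* Let $X^\circ$ be the part of $X$ driven by the Brownian motion and the jumps that are not big. Khintchine's inequality and Campbell's formula give
$$\mathbb E\|X_t^\circ\|^4\le Cd^4(h_d^2+\kappa_0^2h_d).$$
Summing over $t$ shows that $\max_t\|X_t^\circ\|=o_{\mathbb P}(d)$. So w.h.p. both weights equal one in all segments without a jump of norm above $d/2$.

There are $O_{\mathbb P}(1)$ remaining segments. Consider one, with big jump $x_u$. Since $\|\Psi\|_F\le C$,
$$\mathbb E\big[\|(e^{-a_uQ}-e^{-\psi_1a_u}I)x_u\|^2\mid\mathcal N\big]\le C\|x_u\|^2/d.$$
The norm of $e^{-tQ}x_u$ decreases in $t$. The maximum of $\|X_t\|$ over the segment is therefore $(1+o_{\mathbb P}(1))e^{-\psi_1a_u}\|x_u\|$.

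Given $\|x_u\|$, the variable $a_u$ is uniform. Hence $\log_2(e^{-\psi_1a_u}\|x_u\|/d)$ lies within $\delta$ of an integer with probability $O(\delta)$. Since $\mathsf w$ changes value only at the points $d,2d,4d,\dots$, the two weights agree w.h.p. ∎

### B.4 One round

Write $\mathbb E_0[\,\cdot\,]=\mathbb E[1_{\Omega_0}\,\cdot\,]$. Call a vector *flat* if its entries are at most $Cd^{-1/2}$ in absolute value. The columns of $\mathcal X$ are flat, as are the rows of $\sqrt d\,\Psi$ and $\sqrt d\,E$.

**Lemma B.3.** *For flat $v,v'$,*
$$\mathbb E[(v^\top X_t)^4\mid\mathcal N]\le C\sigma_t^4/d^2,\qquad\mathbb E_0\big(v^\top(S-\bar S)v'\big)^2\le C\Delta^4\lambda^2.$$
*On $\Omega_0$, we also have $\max_i\|E_{i\bullet}\bar S\mathcal X\|\le Cd^{-3/4}\lambda$.*

*Proof.* The columns of $\Psi$ have norm at most $Cd^{-1/2}$, so $\|(\Psi^\top)^jv\|_\infty\le C\psi_2^jd^{-1/2}$ for all $j\ge0$. Summing the exponential series gives
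$$\|e^{-uQ^\top}v\|_\infty\le Ce^{-\gamma u}d^{-1/2}.\tag{B.2}$$
Condition on the times of the jumps and the absolute values of their coordinates. Then $v^\top X_t$ is a Gaussian variable plus a Rademacher series, with total variance at most $C\sigma_t^2/d$. Khintchine's inequality gives the first claim.

For $t\le t'$, write $X_{t'}=e^{-(t'-t)\Delta Q}X_t+\Xi$. Given $\mathcal N$, the vector $\Xi$ is centred and independent of $X_t$. It therefore does not contribute to the conditional covariance of $(v^\top X_t)(v'^\top X_t)$ and $(v^\top X_{t'})(v'^\top X_{t'})$. By (B.2) and the first claim, this covariance is at most
$$Ce^{-2\gamma\Delta(t'-t)}\sigma_t^4/d^2\le Ce^{-\gamma\Delta(t'-t)}\sigma_t^2\sigma_{t'}^2/d^2.$$
On $\Omega_0$, it follows that $\operatorname{Var}(v^\top Sv'\mid\mathcal N)\le C(\Delta d^2)^{-1}\sum_t\bar\sigma_t^4$. By (B.1), the right side has mean at most $Cd\lambda/\Delta\le C\Delta^4\lambda^2$.

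For the last claim, put $\bar Q=\psi_1I+\bar\Psi$ and let $\Sigma'\in\{I,\Sigma\}$. The matrix $e^{-u\bar Q^\top}$ preserves the span of $\mathcal X$, and $e^{-u\bar Q}-e^{-\psi_1u}I$ maps into that span. Lemma B.1 therefore gives
$$\|E_{i\bullet}e^{-u\bar Q}\Sigma'e^{-u\bar Q^\top}\mathcal X\|\le Ce^{-2\gamma u}d^{-3/4}.$$
By Duhamel's formula, replacing $\bar Q$ with $Q$ costs at most $Cue^{-2\gamma u}/d$. Substitute in (A.1), and use $\sum_tw_t^2\sigma_t^2\le Cd\lambda$. ∎

**Lemma B.4.** *We can write*
$$\phi\big(w_t(X_{t+1}-\rho X_t)\big)=-\rho\Delta\Psi\tilde X_t+\zeta_t+r_t,$$
*where $\mathbb E_0\sum_tr_{ti}^2\le C\Delta^3\lambda/d$ for every $i$. Given $\mathcal N$ and the past up to time $t\Delta$, each unit projection of $\zeta_t$ is centred and sub-Gaussian with variance proxy $C\Delta^{-2}$.*

*Proof.* Put $P_u=e^{-uQ}-e^{-\psi_1u}I$. Then $X_{t+1}-\rho X_t=-\rho\Delta\Psi X_t+\eta_t+\xi_t$, where
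$$\xi_t=\int_{t\Delta}^{(t+1)\Delta}e^{-\psi_1((t+1)\Delta-u)}dL_u,$$
$$\eta_t=(P_\Delta+\rho\Delta\Psi)X_t+\int_{t\Delta}^{(t+1)\Delta}P_{(t+1)\Delta-u}\,dL_u.$$
Set $\zeta_t=\phi(w_t\xi_t)$ and $y_t=-\rho\Delta\Psi\tilde X_t$. Clipping is monotone and 1-Lipschitz, so
$$|r_{ti}|\le w_t|\eta_{ti}|+|y_{ti}|\,1\{|\xi_{ti}|>\tfrac1{2\Delta}\}+|y_{ti}|\,1\{|y_{ti}|>\tfrac1{2\Delta}\}.$$
We bound the sums of squares of these three terms.

The rows of $P_\Delta+\rho\Delta\Psi$ have norm at most $C\Delta^2d^{-1/2}$. For $u\le\Delta$, the rows of $P_u$ have norm at most $C\Delta d^{-1/2}$. Hence $\mathbb E[\eta_{ti}^2\mid\mathcal N]\le C(\Delta^4\sigma_t^2+\Delta^2q_t)/d^2$. By Lemma B.2, the first term contributes at most $C\Delta^3\lambda/d$.

Given $\mathcal N$, the variables $y_{ti}$ and $\xi_{ti}$ are independent. On $\Omega_0$ we have $\mathbb E[y_{ti}^2\mid\mathcal N]\le C\Delta^2\bar\sigma_t^2/d^2$. Unconditionally, $\bar\sigma_t$ is independent of $\xi_t$, and $\mathbb E|\xi_{ti}|\le C$ by Assumption 2.1. By (B.1) and Markov's inequality, the second term contributes at most $C\Delta^3Nh_d=C\Delta^3\lambda/d$.

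The third term contributes at most $4\Delta^2\sum_t\mathbb E_0y_{ti}^4\le C\Delta^6\lambda/d$, by Lemma B.3 and (B.1).

Finally, fix a unit vector $v$ and condition also on the jump part $\xi_t^J$ of $\xi_t$. Then $v^\top\zeta_t$ is a 1-Lipschitz function of a Gaussian vector with covariance at most $CI$. Its conditional mean has the form $\sum_iv_if_i(\xi^J_{ti})$, where each $f_i$ is odd and bounded by $1/\Delta$. The law of $\xi_t^J$ is invariant under sign changes. Gaussian concentration and Hoeffding's lemma give the sub-Gaussian bound. ∎

**Proposition B.1.** *Let the two windows of a round be independent and stationary. If $\Delta_0$ is small enough, then for all large $d$, Step 3 of Algorithm 1 judges any given pair correctly with probability at least $3/4$.*

*Proof.* By Lemma B.2 we may use the weights $w_t$ and work on $\Omega_0$ in both windows. Lemma B.4 gives
$$\Delta^{-1}\Gamma=-\rho\,\mathcal XM\mathcal X^\top S-\rho ES+\Delta^{-1}\sum_t\zeta_t\tilde X_t^\top+\Delta^{-1}\sum_tr_t\tilde X_t^\top.\tag{B.3}$$

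*First window.* Multiply (B.3) on the right by $\lambda^{-1/2}(\lambda I+S)^{-1/2}$. The matrix with rows $\tilde X_t^\top(\lambda I+S)^{-1/2}$ has norm at most one. We bound the squared norms of the last three terms.

- The $E$ term gives at most $\|ESE^\top\|/\lambda$. We have $\|E\bar SE^\top\|\le C\lambda/d$. Lemma B.3, applied entrywise, gives $\mathbb E_0\|E(S-\bar S)E^\top\|_F^2\le C\Delta^4\lambda^2$. The bound thus has mean at most $C\Delta^2$.
- For the $\zeta$ term, apply (F3) with $\delta=e^{-3d}$ along a $\frac12$-net of the unit sphere with at most $5^d$ points. W.h.p. the squared norm is at most $C\Delta^{-4}\lambda^{-1}(d+\operatorname{tr}S/\lambda)$. This bound has mean at most $C\Delta^{-4}d/\lambda\le C\Delta$.
- The $r$ term gives at most $\Delta^{-2}\lambda^{-1}\sum_t\|r_t\|^2$, which has mean at most $C\Delta$.

The sum of these terms therefore has norm at most $\Delta^{1/4}$ with probability at least $1-C\Delta^{1/2}$.

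By Lemmas B.2 and B.3, $\mathcal X^\top S\mathcal X\succeq c\lambda I$ with probability at least $1-C\Delta^4$. For a unit vector $v$ in the span of $\mathcal X$, Cauchy–Schwarz then gives
$$\|(\lambda I+S)^{-1/2}Sv\|\ge\frac{v^\top Sv}{\sqrt{\lambda+v^\top Sv}}\ge c\sqrt\lambda.$$
So the leading term of $\widehat M$ has rank $k$, column space spanned by $\mathcal X$, and $k$th singular value at least $c$. By (F4), $\|V-\mathcal XO\|\le C\Delta^{1/4}$ for some orthogonal $O$.

*Second window.* Condition on such a $V$, and let $S,\Gamma$ now refer to the second window. By (B.3),
$$(\Delta\lambda)^{-1}(\Gamma V)_{i\bullet}=\chi_iH_{s(i)\bullet}+R_i,\qquad H=-\rho\lambda^{-1}M\mathcal X^\top SV.$$
For any deterministic matrix $U$, Lemma B.2 gives $\mathbb E_0\|S^{1/2}U\|_F^2\le C\lambda\|U\|_F^2$. Up to factors $-\rho$, the remainder $R_i$ is the sum of the following terms.

| Term | Bound on $\mathbb E_0$ of its norm | Reason |
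|---|---|---|
| $\lambda^{-1}E_{i\bullet}\bar S\mathcal XO$ | $Cd^{-3/4}$ | Lemma B.3 |
| $\lambda^{-1}E_{i\bullet}(S-\bar S)\mathcal XO$ | $C\Delta^2d^{-1/2}$ | Lemma B.3 |
| $\lambda^{-1}E_{i\bullet}S(V-\mathcal XO)$ | $C\Delta^{1/4}d^{-1/2}$ | Cauchy–Schwarz |
| $(\Delta\lambda)^{-1}\sum_t\zeta_{ti}\tilde X_t^\top V$ | $C\Delta^{-2}\lambda^{-1/2}\le C\Delta^{1/2}d^{-1/2}$ | Martingale orthogonality |
| $(\Delta\lambda)^{-1}\sum_tr_{ti}\tilde X_t^\top V$ | $C\Delta^{1/2}d^{-1/2}$ | Lemma B.4 and Cauchy–Schwarz |

In the same way, $\mathbb E_0\|\mathcal X^\top SV-\mathcal X^\top\bar S\mathcal XO\|\le C\Delta^{1/4}\lambda$.

Fix a pair $i,j$. With probability at least $1-C\Delta^{1/8}$, the singular values of $H$ lie in $[c,C]$, and $\|R_i\|,\|R_j\|\le\Delta^{1/8}d^{-1/2}$. The normalised rows $i$ and $j$ are then within $C\Delta^{1/8}$ of the normalised rows $s(i)$ and $s(j)$ of $H$. Distinct normalised rows of $H$ are at distance at least $c$. For small $\Delta_0$, the threshold $\Delta^{1/16}$ separates the two cases, and the total failure probability is at most $1/4$. ∎

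### B.5 Proofs of Theorem 3.1 and Corollary 3.1

Fix $\Delta_0$ as in Proposition B.1. We first remove the dependence between windows.

Start the process at $y$ or at $y'$, and condition on the jumps during a gap. The two final states are Gaussian with a common covariance at least $cI$. Their means differ by at most $e^{-\gamma N\Delta}\|y-y'\|$. Splitting the jumps at norm $d$ and using (2.2) gives $\mathbb E\|Y_0\|\le Cd$. Also $N\Delta\ge cd^\epsilon$, and there are at most $d^\epsilon$ windows. By the Markov property, their joint law is within total variation distance $Ce^{-cd^\epsilon}$ of that of independent stationary windows.

There are at least $cTh_d-1$ rounds. For independent windows, Proposition B.1 and Hoeffding's inequality bound the error probability of each majority decision by $Ce^{-cTh_d}$. Lemmas A.1 and B.1 now give
$$\mathbb E\operatorname{err}(\hat s)\le Ce^{-cTh_d}+Ce^{-cd^\epsilon}+Ce^{-c\sqrt d}.$$
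The last term also covers the event that some group has fewer than $d/(2k)$ nodes. Since $Th_d\le d^\epsilon\le\sqrt d$, the upper bound follows. For larger $T$, consistency follows by using an initial part of the data.

If any node is misclassified, then $\operatorname{err}\ge1/d$. Markov's inequality gives the exact recovery claim. The first-window analysis shows that, for small $\Delta_0$, exactly $k$ singular values of $\widehat M$ exceed $\Delta^{1/8}$ with probability at least $3/4$. The same majority argument gives the claim about $k$. ∎

## C Proofs: Sparse graphs

The risk is non-increasing in $T$ and at most $1-1/k$. It therefore suffices to treat $0<\tau<\infty$, in which case $T\asymp n^{\alpha-1}\ell^{\alpha/2}$.

### C.1 The large jumps and the response of one node

The expected number of large jumps is $O(dT(\kappa n)^{-\alpha})=O(p^{-1}\ell^C)$. A given large jump is excluded from $\mathcal B$ with probability at most
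$$m/T+C(md+T)(\kappa n)^{-\alpha}\le d^{-c},$$
because $n^\alpha\ge d^{1+\alpha\epsilon}$. The expected number of excluded large jumps is thus $o(1/p)$. For a fixed node $i$, w.h.p. none of them occurs at an in-neighbour of $i$.

Let $\chi\ge0$ be bounded, non-decreasing and zero near the origin. For each group $g$,
$$p\sum_{u\in\mathcal B:\,s(j_u)=g}\chi(|x_u|/r_d)\ \xrightarrow{\ \mathbb P\ }\ \frac{\tau}{\mathbb E|\omega|^\alpha}\int_0^\infty\chi(y)\,\alpha y^{-\alpha-1}dy.\tag{C.1}$$
Indeed, given the labels, Campbell's formula shows that the corresponding sum over all large jumps has this limiting mean and variance $O(p)$. The excluded jumps contribute $o_{\mathbb P}(1)$. For $\chi(y)=\mathbb P(y|\omega|>y_0)$, the limit is $\tau y_0^{-\alpha}$.

Fix a node $i$. Let $Q'$ be the drift matrix of the graph with all edges at $i$ deleted, and put $K=Q-Q'$. Define
$$z_u=\frac{x_u}{n'\sqrt{2\psi_1}}=\frac{x_u\sqrt{2\ell}}{r_d},\qquad f_t=\sum_{u\in\mathcal B}z_uA_{j_ui}\,\varphi_u(t)\,e_i.$$

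**Lemma C.1.** *For this choice of $K$ and $f$, the right side of (A.2) tends to zero in probability.*

*Proof.* Write $j\sim i$ if an edge joins $i$ and $j$ in either direction. Since $n^2/d$ grows polynomially, Bernstein's inequality shows that the following hold w.h.p.

- Every node has at most $Cn$ neighbours, and $D_{jj}=\psi_2n'(1+O(\sqrt{\log d/n}))$ uniformly in $j$.
- Distinct nodes have at most $Cn^2/d$ common neighbours.
- At most $Cn^2/d$ directed paths of length two lead from any node to any node.

Fix such a graph. The entries of $\Psi^2$ are $O(1/d)$, even if $\Psi$ is first replaced by its entrywise absolute value. The absolute row sums of $\Psi$ are bounded, so the entries of $\Psi^3$ are also $O(1/d)$. For $a\ge4$, the factorisation $\Psi^a=\Psi^2\Psi^{a-4}\Psi^2$ bounds the entries by $C\psi_2^a/d$. Hence
$$e^{-tQ}e_j=e^{-\psi_1t}(e_j-t\Psi e_j)+y,\qquad\|y\|_\infty\le Ce^{-\gamma t}/d.$$

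Row and column $i$ of $K$ equal those of $\Psi$. For $j,j'\ne i$,
$$|K_{jj'}|\le C|\Psi_{jj'}|\,(1_{j\sim i}+1_{j'\sim i})/n.$$
Thus $\|K\|_F^2\le C/n$. The absolute row sums of $K$ are at most $C$ in row $i$ and $C/n$ elsewhere. Since $n^2\ge d$, this gives $\|Ky\|\le C\|y\|_\infty$. For $j\ne i$, the neighbour and path counts give
$$\Big\|Ke_j-\frac{A_{ji}}{n'}e_i\Big\|\le C\Big(1_{j\sim i}\frac{\sqrt{\log d}}{n^{3/2}}+\frac1{n\sqrt d}\Big),\qquad\|K\Psi e_j\|\le C\Big(\frac1d+\frac{1_{j\sim i}}{n^{3/2}}+\frac1{n\sqrt d}\Big).$$
Combining these estimates,
$$\Big\|Ke^{-tQ}e_j-\frac{A_{ji}}{n'}e^{-\psi_1t}e_i\Big\|\le Ce^{-\gamma t}\Big(\frac1d+1_{j\sim i}\frac{\sqrt{\log d}}{n^{3/2}}+\frac{1_{j=i}}{\sqrt n}\Big).\tag{C.2}$$
Also, $z_u\varphi_u$ is within $L^2$ distance $|x_u|/d$ of $t\mapsto x_ue^{-\psi_1(t-u)}1_{t>u}/n'$.

Condition on the times, nodes and absolute sizes of the jumps. Their signs are independent, so cross terms vanish. For a set $U$ of nodes, put
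$$\mathcal E(U)=\sum_{u\le T,\,j_u\in U}e^{-\gamma u_-}x_u^2.$$
By (C.2), the conditional mean of the right side of (A.2) is at most a constant times
$$\frac{T+1}n+\frac{\mathcal E(\{1,\dots,d\})}{d^2}+\frac{\log d}{n^3}\,\mathcal E(\{j:j\sim i\})+\frac{\mathcal E(\{i\})}n+\frac1{n^2}\sum_{\substack{u\le T,\ u\notin\mathcal B\\ j_u\to i}}e^{-\gamma u_-}x_u^2.$$

For $r\ge1$ we have $\int\min(x^2/r^2,1)\,\nu(dx)\le Cr^{-\alpha}$. Truncation and Markov's inequality therefore give $\mathcal E(U)=O_{\mathbb P}((|U|T)^{2/\alpha})$. The part from negative times is $O_{\mathbb P}(|U|^{2/\alpha})$. The first four terms above thus have respective orders
$$n^{\alpha-2}\ell^{\alpha/2},\qquad p^{2-2/\alpha}\ell,\qquad\ell\log d/n,\qquad n^{1-2/\alpha}\ell,$$
all of which tend to zero.

In the last term, negative times contribute $O_{\mathbb P}(n^{2/\alpha-2})$. Excluded large jumps are absent w.h.p. The remaining jumps have mean contribution at most $CTn^{-1}(\kappa n)^{2-\alpha}\asymp\kappa^{2-\alpha}\ell^{\alpha/2}$, which tends to zero. ∎

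### C.2 The lower bound in Theorem 4.1

Reveal $J$, all labels except $s(i)$, and all edges not incident to $i$. This information is independent of $s(i)$. We show that even with it, every estimator of $s(i)$ errs with probability at least $\mathcal P(\tau)-o(1)$.

*Reduction to Gaussian observations.* By Lemmas A.2 and C.1 and Pinsker's inequality, we may replace the law of the path by $P'$ at a total variation cost $o(1)$. The matrix $Q'$ is known. By Girsanov's formula, the path is then equivalent to the observations
$$z_uA_{j_ui}+G_u,\qquad u\in\mathcal B,$$
where the $G_u$ are independent standard normal variables. The nodes $j_u$ are distinct, and w.h.p. differ from $i$. Given $s(i)=l$, the observations are therefore independent.

*Removing the weak responses.* Fix $\delta\in(0,1)$. Flag $u$, and reveal $A_{j_ui}$, whenever $|z_uA_{j_ui}|>(1-\delta)\sqrt{2\ell}$. This can only help the estimator. Put
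$$p_u=p\,b_{s(j_u)l},\qquad\pi_u'=\mathbb P\big(|z_u\omega|>(1-\delta)\sqrt{2\ell}\mid z_u\big),\qquad\mathcal L_y(z)=e^{yz-y^2/2}.$$
On the unflagged event, observation $u$ has density $1-p_u\pi_u'+\varrho_u$ with respect to $N(0,1)$, where
$$\varrho_u=p_u\,\mathbb E_\omega\big[(\mathcal L_{z_u\omega}-1)\,1\{|z_u\omega|\le(1-\delta)\sqrt{2\ell}\}\big].$$

Under $N(0,1)$, the function $\varrho_u$ has mean zero, and $\mathbb E\mathcal L_y^{1+\delta}=e^{\delta(1+\delta)y^2/2}$. By Jensen's inequality, deleting $\varrho_u$ costs squared Hellinger distance at most
$$C\,\mathbb E\min(\varrho_u^2,|\varrho_u|)\le C\,\mathbb E|\varrho_u|^{1+\delta}\le Cp^{1+\delta}e^{\delta(1+\delta)(1-\delta)^2\ell}\le Cp^{1+\delta^2}.$$
Since $|\mathcal B|=O_{\mathbb P}(p^{-1}\ell^C)$, all the $\varrho_u$ can be deleted at total variation cost $o(1)$.

*The Poisson experiment.* The flags are now sufficient for $l$. They are independent Bernoulli variables with means $p_u\pi_u'$. Replacing them by Poisson variables with the same means costs at most $|\mathcal B|p^2=o_{\mathbb P}(1)$ in total variation.

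The $k$ totals, one for each group of source nodes, are then sufficient. By (C.1), their means converge to $b_{gl}\tau(1-\delta)^{-\alpha}$. In the limiting experiment, with totals $N_1,\dots,N_k$, the likelihood of $l$ is proportional to $(b_1/b_0)^{N_l}$. Its Bayes error is thus $\mathcal P(\tau(1-\delta)^{-\alpha})$. Letting $\delta\downarrow0$ proves the claim for node $i$.

*Removing the permutation.* Given any $\hat s$, draw $\lceil\sqrt d\rceil$ nodes at random, and let $\hat\pi$ be the best permutation on this sample. Hoeffding's inequality, applied to the $k!$ permutations, shows that $\hat\pi\circ\hat s$ has expected error proportion at most $\mathbb E\operatorname{err}(\hat s)+o(1)$. For a node $i$ outside the sample, $\hat\pi(\hat s(i))$ uses only the data and the other labels. Hence $\liminf\mathcal R_d(T,0)\ge\mathcal P(\tau)$. ∎

### C.3 The upper bound in Theorem 4.1

Fix $\delta\in(0,1)$. By (C.1), w.h.p. $|\mathcal B_\delta|\asymp1/p$, and each group holds a fraction $1/k+o(1)$ of its source nodes. Put $I_{ui}=1\{|x_uA_{j_ui}|>r_d\}$.

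*Detecting the responses.* Row $i$ of $K$ is row $i$ of $\Psi$. The Brownian part of $\int_0^T(KY_t)_i^2\,dt$ has mean $O(T/n)=o(1)$. Lemma C.1 and Bessel's inequality therefore give, for each fixed $i$,
$$Z_{ui}=z_uA_{j_ui}+G_{ui}+\varepsilon_{ui},\qquad\sum_u\varepsilon_{ui}^2=o_{\mathbb P}(1).$$
Here the $G_{ui}$ are independent standard normal variables, given $J$ and the graph.

Since $\mathbb P(|G_{ui}|>\sqrt{2\ell})=o(p)$, w.h.p. no absent edge into $i$ is detected. There are $O_{\mathbb P}(1)$ edges from the sources of $\mathcal B_\delta$ into $i$. By (C.1), the probability that one of them has $|x_uA_{j_ui}|/r_d$ within $\delta'$ of one is $O(\delta')+o(1)$. As $\ell\to\infty$, we conclude that
$$\varepsilon_d:=\mathbb P(\hat I_{ui}\ne I_{ui}\text{ for some }u\in\mathcal B_\delta)\to0.$$
By exchangeability, this probability does not depend on $i$. Choose $\beta_d\to\infty$ with $\beta_d^2\varepsilon_d\to0$.

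*Grouping the sources.* On the event $|\mathcal B_\delta|\le C/p$, the count $\sum_uI_{ui}$ is dominated by a binomial variable with bounded mean. Its square is therefore uniformly integrable. Each node contributes at most $\beta_d^2$ to $\sum_{u\ne v}C_{uv}$. It follows that
$$\sum_{u\ne v}\Big|C_{uv}-\sum_iI_{ui}I_{vi}\Big|=o_{\mathbb P}(d).$$

Given $J$ and the labels, $\sum_iI_{ui}I_{vi}$ is a sum of independent Bernoulli variables with mean
$$(1+o_{\mathbb P}(1))\,dp^2\pi_u\pi_v\,(B^2)_{s(j_u)s(j_v)}/k.$$
This mean diverges because $dp^2=n^2/d\to\infty$. There are order $p^{-2}$ pairs, and $(B^2)_{11}-(B^2)_{12}=(b_1-b_0)^2>0$. By Chebyshev's inequality and the previous bound, Step 3 errs on an $o_{\mathbb P}(1)$ fraction of the pairs. By Lemma A.1, it misclassifies $o_{\mathbb P}(1/p)$ sources, up to a permutation.

*Classifying the nodes.* The misclassified sources have only $o_{\mathbb P}(n/p)=o_{\mathbb P}(d)$ out-neighbours. For all but $o_{\mathbb P}(d)$ nodes, the final vote therefore uses the true counts
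$$\sum_{u\in\mathcal B_\delta:\,s(j_u)=g}I_{ui},\qquad g=1,\dots,k.$$
Given $s(i)=l$, (C.1) and Poisson approximation show that these counts converge to independent Poisson variables with means $b_{gl}\tau^{(\delta)}$. Here $\tau^{(\delta)}$ is the limit in (C.1) for
$$\chi(y)=\mathbb P(y|\omega|>1)\,1\{\mathbb P(y|\omega|>1)\ge\delta\}.$$
Thus $\limsup\mathbb E\operatorname{err}(\hat s)\le\mathcal P(\tau^{(\delta)})$. By monotone convergence, $\tau^{(\delta)}\uparrow\tau$ as $\delta\downarrow0$. Together with Section C.2, this proves Theorem 4.1. ∎
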